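# Limits of Caution in Decision-Making under Ordinal Preferences and Comparative Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Fargier and Prade asked whether an ordering of events and an ordering of consequences suffice to rank acts both cautiously and decisively. This paper settles a version of their question for a rich, atomless comparative probability and a continuum of consequences. Neither their lifting rule, nor the sure thing principle, nor any form of transitivity is assumed. We consider all ordinal rules that are monotone, continuous, responsive to improvements in a weak sense, and that leave an unbeaten randomized act in every finite menu. On independent acts, each such rule is governed either by a single quantile or by a utility of rank, and this utility must be convex. Hence, if the rule respects strict stochastic dominance, it never strictly prefers a sure consequence to an even gamble between a better and a worse one. If it also turns down all unfavourable gambles, it coincides with the lifting rule on independent acts with continuous distributions of full support.

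## 1 INTRODUCTION

Savage (1972) models a decision as an act, that is, a mapping from a set S of states to a set X of consequences. Ranking acts by expected utility requires a rate of exchange between likelihood and desirability. Dubois, Fargier and Prade (1997) tried to dispense with it. From a likelihood ordering $\ge_U$ of events and an ordering of X, their *lifting rule* declares that

$$f\succeq g \iff [f\ge g]\ \ge_U\ [g\ge f]. \tag{L}$$

They showed that (L) can cycle when $\ge_U$ is probabilistic. Keeping strict preference transitive led them to the uncertainty of nonmonotonic reasoning, and to advice that is either undiscriminating or risky. They closed by asking whether some other ordinal rule could be both cautious and decisive.

Later work restricts the search in two ways. If consequences may only be compared within each state, (L) is essentially the only rule (Fargier and Perny, 1999; Dubois, Fargier and Perny, 2003). If they may be compared across states, and lotteries are ranked transitively, ordinality leads to quantiles (Chambers, 2007; Rostek, 2010; Fadina, Liu and Wang, 2023). Neither result covers intransitive rules that compare consequences across states. Yet cycles need not prevent choice when the decision maker can randomize (Kreweras, 1965; Sonnenschein, 1971). In that setting, (L) between independent acts has been singled out by Blavatskyy (2006) and by Brandl and Brandt (2020), both working within the skew-symmetric bilinear model of Fishburn (1982).

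We assume no transitivity, convexity or bilinearity. In their place we ask only that every finite menu admit a randomization which none of its members beats. Under the axioms of Section 2, for a rich atomless comparative probability and a continuum of consequences, we obtain the following results.

- On independent acts, a rule is governed by a quantile or by a convex utility of rank. All these possibilities occur (Theorem 1).
- A rule that turns down an even gamble is of the quantile type, and so fails to respect strict stochastic dominance (Theorem 2).
- A rule that respects dominance and turns down unfavourable gambles agrees with (L) on independent acts with continuous distributions of full support (Theorem 3).
- A rule that compares finite-valued acts using only the ordering of the events they generate agrees, on the same domain, with the median rule or with (L) (Theorem 4).

In this framework, therefore, replacing (L) cannot cure the lack of caution without sacrificing dominance. The restriction to independent acts disappears for rules that look only at the two separate distributions. It is also no restriction when one of the acts is constant.

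## 2 FROM THE LIFTING RULE TO GENERAL ORDINAL RULES

Let $\ge_U$ be an atomless, monotonely continuous qualitative probability on a σ-algebra of subsets of S. Such an ordering is represented by a unique probability P, which is countably additive (Villegas, 1964). Notions defined from P, such as independence, are thus determined by $\ge_U$.

The consequences form the ordered set $X=(0,1)$, and acts are the measurable maps from S to X. We assume that S is *rich*: for any finite family of acts there is a uniformly distributed act independent of the family. A *mixture* of $f_1,\dots,f_m$ is an act equal to $f_i$ on $E_i$, where the partition $(E_i)$ is independent of $(f_1,\dots,f_m)$.

The *law* of $f$ is the function $F(x)=P(f\le x)$ on $[0,1]$, so lower laws are better. We write $F^{-1}(u)=\min\{x:F(x)\ge u\}$. Let $\Gamma$ be the group of increasing bijections of $[0,1]$. An act, or its law, is *regular* if $F\in\Gamma$.

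A *rule* is an asymmetric relation $\succ$ on acts. We write $f\succeq g$ when $g\succ f$ fails.

**Definition.** A rule is *admissible* if it satisfies the following axioms.

- **O (ordinality).** If $\varphi\in\Gamma$ and $(f',g')$ has the same joint distribution as $(\varphi\circ f,\varphi\circ g)$, then $f\succ g\iff f'\succ g'$.
- **M (monotonicity).** If $f\succ g$, and $f'\ge f$ and $g\ge g'$ in every state, then $f'\succ g'$.
- **C (continuity).** If $f\succ g$, there is a non-null event E such that $f'\succ g'$ whenever $[f'\ne f\text{ or }g'\ne g]\le_U E$.
- **D (decisiveness).** If $f$ and $g$ are independent and regular, $f\succeq g$, and $\varphi\in\Gamma$ satisfies $\varphi(x)>x$ on X, then $\varphi\circ f\succ g$.
- **R (randomized choice).** Any acts $f_1,\dots,f_m$ have a mixture $h$ such that $h\succeq f_i$ for all $i$.

Axiom O says that the verdict depends only on how likely the events are and on how the consequences are ordered. It forbids any commensuration of the two scales. Axiom C is a uniform version of Savage's P6, and D says that improving every consequence breaks a tie. Axiom R replaces Savage's P1. It holds whenever $\succ$ has no cycle, since then some $f_i$ is itself unbeaten.

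**Example.** The lifting rule is admissible. Axioms O, M, C and D are immediate. Axiom R is the minimax theorem for the skew-symmetric matrix $P(f_i>f_j)-P(f_j>f_i)$.

**Example.** For $0<\tau<1$, the *τ-quantile rule* sets $f\succ g$ iff $F(x)<\tau<G(x)$ for some $x$. It satisfies O, M, C and D. It is transitive, so it also satisfies R.

A third family will be needed.

**Definition.** A *rank utility* is a convex nondecreasing function $w$ on $[0,1)$ with $w(0)=0$ and $\int_0^1w=1$. We let $w(1)\le\infty$ be its limit at 1. If $\rho$ is its right derivative, the associated *rank rule* sets $f\succ g$ iff $v(F,G)>0$, where

$$v(F,G)=\int_0^1\!\!\int_0^1\rho(\min(s,t))\ \mathrm{sign}\big(F^{-1}(s)-G^{-1}(t)\big)\,ds\,dt. \tag{1}$$

For $w(t)=2t$, this is (L) applied to independent copies of the two acts.

**Property 1.** Rank rules are admissible.

**Proof.** The kernel has integral $2\int(1-s)\rho(s)\,ds=2$. So $v$ is finite and skew-symmetric, and O holds. Put $V_t(p)=\int_0^p\rho(\min(s,t))\,ds$ and $y_t=G^{-1}(t)$. Then

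$$v(F,G)=\int_0^1\big[V_t(1)-V_t(F(y_t))-V_t(F(y_t-))\big]\,dt. \tag{2}$$

Each $V_t$ is nondecreasing, which gives M. Since $\rho>0$ near 1, (2) also gives D.

A uniform change of size $\eta$ in F changes $v$ by at most $2\int\min(\eta\rho(t),V_t(1))\,dt$, which tends to 0 with $\eta$. By skew-symmetry $v$ is jointly continuous, which gives C.

Finally $V_t$ is convex, so $v$ is concave in F and convex in G. On the convex hull of finitely many laws it therefore has a saddle point (Sion, 1958). The value is 0 by skew-symmetry, which gives R. □

From now on $\succ$ is an arbitrary admissible rule.

## 3 PROPERTIES OF THE RELATION ON INDEPENDENT ACTS

Write $F\succ G$ when $f\succ g$ for independent acts with laws F and G. This is well defined by O. A *best element* of a set of laws is a member H such that $H\succeq G$ for all members G.

**Property 2.**

(a) $F\succeq F$, and $F\succ G\iff F\circ\varphi\succ G\circ\varphi$ for $\varphi\in\Gamma$.

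(b) If $F\succ G$, there is $\eta>0$ such that $F'\succ G'$ whenever $F'\le F+\eta$ and $G'\ge G-\eta$. In particular, $\succeq$ is preserved by uniform limits.

(c) If $F,F',G$ are regular, $F\succeq G$, and $F'<F$ on X, then $F'\succ G$.

**Proof.** Part (a) follows from O and asymmetry. Part (c) is D with $\varphi=F'^{-1}\circ F$.

For (b), take independent uniform acts U and V, and let $f=F^{-1}(U)$ and $g=G^{-1}(V)$. Let $2\eta=P(E)$, where E is given by C. The acts

$$f'=F'^{-1}(U+\eta \bmod 1),\qquad g'=G'^{-1}(V-\eta \bmod 1)$$

are independent and have laws $F'$ and $G'$. Outside an event of probability at most $2\eta$ we have $f'\ge f$ and $g'\le g$. Hence $\min(f,f')\succ\max(g,g')$ by C, and $f'\succ g'$ by M. □

**Property 3.** Every nonempty convex set of laws that is compact in the uniform norm has a best element.

**Proof.** First fix laws $G_1,\dots,G_m$. Apply R to mutually independent acts $g_{ij}$, $1\le j\le N$, where $g_{ij}$ has law $G_i$. This gives a mixture $h$ with law $H_N$. Along a subsequence, $H_N$ converges in total variation to some H in the convex hull of the $G_i$.

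Suppose $G_i\succ H$. Take an independent pair with these laws, and the event E given by C. Some $g_{ij}$ has weight at most $1/N$ in $h$. Replacing it inside $h$ by a fresh independent copy makes $h$ independent of $g_{ij}$, and changes $h$ with probability at most $1/N$. So the joint distribution of $(g_{ij},h)$ tends in total variation to that of our independent pair.

For large N, a maximal coupling, available by richness, gives a pair distributed as $(g_{ij},h)$ that differs from the independent pair with probability at most $P(E)$. By C and O we get $g_{ij}\succ h$, a contradiction. Thus $H\succeq G_i$ for all $i$.

For a compact convex set, apply this to the first $m$ terms of a dense sequence. Let $m\to\infty$ along a subsequence and use Property 2(b). □

## 4 THE LOCAL UTILITY OF RANK

Machina (1982) obtains local utility functions by assuming that preferences are differentiable. Here a similar linear approximation follows from the axioms.

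Let $\mathcal E$ be the space of continuous, piecewise $C^1$ functions on $[0,1]$ that vanish at 0 and 1. Put $e(x)=x(1-x)$. For $d\in\mathcal E$ the ratio $d/e$ extends continuously to $[0,1]$, and we set $\|d\|=\sup|d/e|$.

A regular law is *tame* if it is piecewise $C^1$ with slopes bounded away from 0. Tame laws form a convex set, and a group whose identity is the uniform law $\mathrm{id}$. If the slopes of tame laws H tend uniformly to 1, then $(e\circ H^{-1})/e\to1$ uniformly, and hence

$$\|d\circ H^{-1}-d\|\to0. \tag{3}$$

The convergence is uniform for $d$ in a bounded subset of a finite-dimensional subspace of $\mathcal E$.

**Property 4.** There is a linear form $\ell$ on $\mathcal E$, nonnegative on nonnegative functions and with $\ell(e)=1$, such that $\ell(d)<0$ implies $\mathrm{id}+\varepsilon d\succ\mathrm{id}$ for all small $\varepsilon>0$.

**Proof.** Let K be the set of $d\in\mathcal E$ such that $\mathrm{id}\succeq\mathrm{id}+\varepsilon d$ for all small $\varepsilon>0$. It is a cone containing 0, and it is closed upwards by Property 2(b). We first show that

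$$d\in K,\ \eta>0\ \Longrightarrow\ \mathrm{id}-\varepsilon(d+\eta e)\succ\mathrm{id}\quad\text{for small }\varepsilon>0. \tag{4}$$

Let $H=\mathrm{id}+\varepsilon d$. From $\mathrm{id}\succeq H$ we get $H^{-1}\succeq\mathrm{id}$. By (3), $H^{-1}=\mathrm{id}-\varepsilon\,d\circ H^{-1}$ exceeds $\mathrm{id}-\varepsilon(d+\eta e)$ on X. Property 2(c) gives (4).

Define $\ell(d)=\sup\{c:d-ce\in K\}$. By (4) we have $-\eta e\notin K$ for $\eta>0$, so $|\ell(d)|\le\|d\|$. The function $\ell$ is monotone and positively homogeneous, and $\ell(d+ce)=\ell(d)+c$. It is therefore 1-Lipschitz. Also (4) gives $\ell(d)+\ell(-d)\le0$.

Next we show that

$$\text{every polytope }T\subset\mathcal E\text{ has a point }m\text{ with }\ell(d-m)\ge0\text{ for all }d\in T. \tag{5}$$

For small $\varepsilon$, let $H_\varepsilon=\mathrm{id}+\varepsilon m_\varepsilon$ be best in $\mathrm{id}+\varepsilon T$. Then $H_\varepsilon\succeq H_\varepsilon+\lambda\varepsilon(d-m_\varepsilon)$ for $d\in T$ and $0\le\lambda\le1$. Composing with $H_\varepsilon^{-1}$ shows that $(d-m_\varepsilon)\circ H_\varepsilon^{-1}\in K$. By (3), any limit point $m$ of the $m_\varepsilon$ satisfies (5).

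Suppose $\ell(d)+\ell(-d)<0$. After adding a multiple of $e$ to $d$, both terms are negative, and the segment $[0,d]$ violates (5). Hence $\ell$ is odd.

Suppose $\ell$ is not additive. By oddness there are $a,b,c$ with $a+b+c=0$ and $\ell(a)+\ell(b)+\ell(c)>0$. Adding multiples of $e$ that sum to zero, we can make all three terms positive. From every point of the triangle with vertices $0,a,a+b$, one can move within the triangle in one of the directions $-a,-b,-c$. This again violates (5). So $\ell$ is linear.

Finally, if $\ell(d)<0$, write $d=-(d_0+\eta e)$ with $\eta>0$ and $\ell(d_0)>0$. Then $d_0\in K$, and (4) applies. □

For tame H, put $\ell_H(d)=\ell(d\circ H^{-1})$. It measures the harm of moving from H in the direction $d$.

**Property 5.**

(a) If H is best in a convex set of tame laws, then $\ell_H(G-H)\ge0$ for every G in the set.

(b) If F and G are tame and $\ell_H(G-F)>0$ for all H in the segment $[F,G]$, then $F\succeq G$.

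**Proof.** If $\ell_H(G-H)<0$, Properties 4 and 2(a) give $H+\varepsilon(G-H)\succ H$ for small $\varepsilon$. This proves (a). In (b), every $H\ne F$ in the segment has $\ell_H(F-H)<0$. So the best element of the segment is F. □

**Property 6.** There is a measure $\mu$ on X with $\int e\,d\mu=1$ such that $\ell(d)=\int d\,d\mu$ for all $d\in\mathcal E$.

**Proof.** The functions $d/e$ are dense in $C[0,1]$. By the Riesz theorem, $\ell(d)=\int(d/e)\,d\nu$ for a probability $\nu$ on $[0,1]$. It suffices to exclude atoms at the endpoints, since we can then take $d\mu=d\nu/e$.

Suppose $\nu(\{1\})=c>0$. Let $b_n\ge0$ be the tent function on $[1-1/n,1]$ with slopes $\pm1/4$, and let $d=b_n-\delta e$ with $\delta=c/30$. For H in $[\mathrm{id},\mathrm{id}+d]$, the slopes of $H^{-1}$ lie in $[2/3,2]$. Hence $e\circ H^{-1}\le4e$, and $(b_n\circ H^{-1})/e$ is at least $1/6$ at the point 1. So $\ell_H(d)\ge c/6-4\delta>0$.

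Property 5(b) gives $\mathrm{id}\succeq\mathrm{id}+b_n-\delta e$, and in the limit $\mathrm{id}\succeq\mathrm{id}-\delta e$. This contradicts Property 2(c). The endpoint 0 is treated in the same way. □

## 5 FROM AXIOMS ON CHOICE TO AN ATTITUDE TOWARDS RISK

The measure $\mu$ says how much weight each rank receives. A cautious decision maker would like a decreasing density, which stresses the worst ranks. We now show that this is impossible.

### 5.1 CONSEQUENCES OF A LOCAL CONDORCET CYCLE

The idea is to surround a law by a disc of laws on which preference circulates. Only the centre can then be best, so it must be at least as good as every point of the disc. Doing this around two nearby laws gives a sign constraint on $\mu$.

For smooth $a,b\in\mathcal E$, put

$$B(a,b)=-\int a\,b'\,d\mu,\qquad Q(a)=B(a,a),$$

and let $|a|$ denote the $C^2$ norm. For smooth $d,b\in\mathcal E$ with $\sup|d'|\le1/2$ we have

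$$\ell_{\mathrm{id}+d}(b)=\ell(b)+B(d,b)+O(|d|^2|b|). \tag{6}$$

Indeed, if $y+d(y)=x$, then $|y-x|\le2|d(x)|$ and $y-x=-d(x)+O(|d|\,|d(x)|)$. Since $|d(x)|\le2|d|\,e(x)$, Taylor's formula gives

$$b(y)=b(x)-d(x)b'(x)+O(|d|^2|b|)\,e(x),$$

with an absolute constant. Integrating yields (6).

**Definition.** A pair $(a,b)$ of smooth members of $\mathcal E$ is *circulating* if $\ell(a)=\ell(b)=0$ and

$$(Q(a)-Q(b))^2+4B(a,b)B(b,a)<0.$$

**Property 7.** If $(a,b)$ is circulating, then $Q(a)\ge0$.

**Proof.** For $\xi\in\mathbb R^2$, let $d_\xi=\xi_1a+\xi_2b$ and $t_\xi=-\xi_2a+\xi_1b$. The quadratic form

$$B(d_\xi,t_\xi)=B(a,b)\,\xi_1^2+(Q(b)-Q(a))\,\xi_1\xi_2-B(b,a)\,\xi_2^2$$

has negative discriminant, so it is definite. By (6) there is $r>0$ such that $\mathrm{id}+d_\xi$ is tame and

$$\ell_{\mathrm{id}+d_\xi}(t_\xi)\ne0\qquad\text{for }0<|\xi|\le r. \tag{7}$$

Let $H=\mathrm{id}+d_\xi$ be best in the disc $|\xi|\le r$. By Property 5(a), $\xi$ minimizes the linear function $\zeta\mapsto\ell_H(d_\zeta)$ on this disc. It follows that $\ell_H(t_\xi)=0$, so $\xi=0$ by (7). Therefore

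$$\mathrm{id}\succeq\mathrm{id}+\varepsilon a\qquad\text{for }|\varepsilon|\le r. \tag{8}$$

The estimates are uniform near $(a,b)$. After reducing $r$, (8) thus holds with $a$ replaced by any smooth $\tilde a\in\ker\ell$ for which $|\tilde a-a|$ is small enough.

Suppose $Q(a)<0$, and let $G=\mathrm{id}+\varepsilon a$ with $\varepsilon>0$ small. By (8), $G^{-1}\succeq\mathrm{id}$. By (6), the number $c=\ell(a\circ G^{-1})=\varepsilon Q(a)+O(\varepsilon^2)$ is negative. The function $\tilde a=a\circ G^{-1}-ce$ lies in $\ker\ell$, and it tends to $a$ in $C^2$ as $\varepsilon\to0$. Hence

$$\mathrm{id}\ \succeq\ \mathrm{id}-\varepsilon\tilde a\ =\ G^{-1}+\varepsilon c\,e .$$

The last law is strictly below $G^{-1}$ on X, so it beats $\mathrm{id}$ by Property 2(c). This is a contradiction. □

### 5.2 GETTING CONVEXITY

No regularity of $\mu$ is known yet, so two preliminary facts are needed.

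**Property 8.** Let $J\subseteq X$ be an open interval. Suppose that, for some constant $\kappa$, we have $Q(d)+\kappa\,\ell(d)^2\ge0$ for all smooth $d$ with compact support in J. Then $\mu$ has a nondecreasing density on J.

**Proof.** We may assume $\kappa\ge0$. Take a smooth $\psi$ supported in $[-\delta,\delta]$ with $\int\psi^2=1$. Put

$$\psi_t=\psi(\cdot-t),\qquad m(t)=\int\psi_t^2\,d\mu,\qquad n(t)=\mu([t-\delta,t+\delta]).$$

For $t$ in a compact interval $[t_0,t_1]\subset J$ and small $\delta$, the Cauchy–Schwarz inequality gives

$$m'(t)=2Q(\psi_t)\ \ge\ -2\kappa\,\ell(\psi_t)^2\ \ge\ -2\kappa\,n(t)\,m(t).$$

So $m(t)\exp(2\kappa\int_{t_0}^tn)$ is nondecreasing. Since $\int_{t_0}^{t_1}n=O(\delta)$, these functions converge to $\mu$ as distributions on $(t_0,t_1)$ when $\delta\to0$. The distributional derivative of $\mu$ is therefore nonnegative on J, which is the claim. □

**Property 9.** The support of $\mu$ does not consist of exactly two points.

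**Proof.** Suppose $\mu$ has masses $\mu_1,\mu_2>0$ at $\tau_1<\tau_2$ and no other mass. Choose $r>0$ so that the intervals $[\tau_i-r,\tau_i+r]$ are disjoint and lie in X. For tame H and G, with $z_i=H^{-1}(\tau_i)$,

$$\ell_H(G-H)=\sum_i\mu_i\,\big(G(z_i)-\tau_i\big). \tag{9}$$

We claim that $\mathrm{id}\succeq G$ whenever G is tame, $\sup|G-\mathrm{id}|\le r$ and $\ell(G-\mathrm{id})>0$.

For small $\eta>0$, let Z be the piecewise linear law with interior nodes

$$Z(\tau_i-\eta)=\tau_i-r,\qquad Z(\tau_i)=\tau_i+\eta,\qquad Z(\tau_i+r)=\tau_i+2\eta .$$

Let H be best in the triangle with vertices $\mathrm{id},G,Z$. All three vertices are at least $\tau_i$ at $\tau_i+r$. So $z_i\le\tau_i+r$, and $Z(z_i)-\tau_i\le2\eta$. If $z_i\le\tau_i-\eta$, then $Z(z_i)-\tau_i\le-r$. For small $\eta$, the condition $\ell_H(Z-H)\ge0$ therefore forces $z_i>\tau_i-\eta$ for both $i$. By (9), again for small $\eta$, this gives $\ell_H(G-H)>0$.

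The values of $\ell_H(\,\cdot-H)$ at the three vertices are nonnegative, and their average with the weights of H is 0. So G has weight 0. If Z had positive weight, we would have $z_i<\tau_i$ for both $i$, and hence $\ell_H(\mathrm{id}-H)<0$. Thus $H=\mathrm{id}$, which proves the claim.

Now let G be the piecewise linear law with interior nodes

$$G(\tau_1-\delta)=\tau_1,\quad G(\tau_1)=\tau_1+\tfrac r2,\quad G(\tau_2)=\tau_2-\delta,\quad G(\tau_2+\tfrac r2)=\tau_2 .$$

For small $\delta$, both $\ell(G-\mathrm{id})=\mu_1r/2-\mu_2\delta$ and $\ell(G^{-1}-\mathrm{id})=\mu_2r/2-\mu_1\delta$ are positive. The claim gives $\mathrm{id}\succeq G$, so $G^{-1}\succeq\mathrm{id}$. Then $G^{-1}-\varepsilon e\succ\mathrm{id}$ for small $\varepsilon$ by Property 2(c). But the claim also gives $\mathrm{id}\succeq G^{-1}-\varepsilon e$. □

**Property 10.** Either $\mu$ is concentrated at one point, or it has a nondecreasing density on X.

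**Proof.** Note that B vanishes on pairs of functions with disjoint supports.

*Case 1: $\mu$ has a nondecreasing density $\rho$ on some open interval J of positive mass.* Shrink J so that $\rho$ is positive and bounded there, and let I be a nondegenerate compact subinterval. Choose smooth functions $\chi,k$ with disjoint supports in I, such that $\int\chi^2\rho=2$ and $\ell(k)=1$. Put

$$u_N=\chi\cos(Nx)/\sqrt N,\qquad v_N=\chi\sin(Nx)/\sqrt N .$$

By the Riemann–Lebesgue lemma, $B(u_N,v_N)\to-1$ and $B(v_N,u_N)\to1$. The four numbers $Q(u_N)$, $Q(v_N)$, $\ell(u_N)$, $\ell(v_N)$ tend to 0.

Let $d$ be smooth with compact support in $X\setminus I$, and put $d_0=d-\ell(d)k$. Suppose $Q(d_0)<0$, and rescale $d$ so that $Q(d_0)=-1$. The functions

$$a=d_0+u_N-\ell(u_N)k,\qquad b=v_N-\ell(v_N)k$$

lie in $\ker\ell$. They satisfy $Q(a)\to-1$, $Q(b)\to0$, $B(a,b)\to-1$ and $B(b,a)\to1$. For large N the pair is circulating with $Q(a)<0$, contrary to Property 7. Hence

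$$0\le Q(d_0)=Q(d)+Q(k)\,\ell(d)^2 .$$

By Property 8, $\mu'\ge0$ on $X\setminus I$. Using two disjoint choices of I gives $\mu'\ge0$ on X.

*Case 2: there is no such interval.* By Property 9, it suffices to rule out a support with at least three points. Such a support gives three disjoint open intervals $J_1,J_2,J_3$ of positive mass. By Property 8 with $\kappa=0$, each $J_i$ supports a smooth $d_i$ with $Q(d_i)<0$. So Q is negative definite on the span of the $d_i$, and hence on a plane contained in $\ker\ell$. Let $(a,b)$ be a basis of this plane.

Put $\omega(u,v)=B(u,v)-B(v,u)$. Choose a smooth $\chi$ supported in $J_1$ with $\int\chi^2d\mu>0$, and a smooth $k$ supported in $J_2$ with $\ell(k)=1$. The functions $u=\chi-\ell(\chi)k$ and $v=x\chi-\ell(x\chi)k$ lie in $\ker\ell$, and

$$\omega(u,v)=-\int\chi^2\,d\mu\ne0 .$$

Thus $\omega(a+tu,b+tv)$ is a nonzero polynomial in $t$. For a suitable small $t$ we obtain a plane in $\ker\ell$ on which Q is negative definite and $\omega\ne0$. A basis $(\tilde a,\tilde b)$ of this plane that is orthonormal for $-Q$ satisfies

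$$Q(\tilde a)=Q(\tilde b)=-1,\qquad B(\tilde a,\tilde b)=-B(\tilde b,\tilde a)\ne0 .$$

This pair is circulating, which contradicts Property 7. □

### 5.3 GETTING THE CLASSIFICATION

**Theorem 1.** Every admissible rule is of exactly one of the following two types. Here $f,g$ range over independent acts, with laws $F,G$.

- *Quantile type.* There is $\tau\in(0,1)$ such that $f\succeq g$ whenever $F(x)<\tau<G(x)$ for some $x$.
- *Rank type.* There is a rank utility $w$ such that $f\succeq g$ whenever $\int w(F(x))\,dG(x)<1$.

In both cases the preference is strict if $f$ and $g$ are regular. The parameter $\tau$ or $w$ is unique, and every value of it occurs.

Moreover, a member H of a convex set of tame laws is best iff it maximizes the τ-quantile (quantile type), or iff it maximizes expected utility for the utility function $w\circ H$ (rank type).

**Proof.** *Tame laws.* Suppose $\mu$ is concentrated at $\tau$, and $G^{-1}(\tau)<F^{-1}(\tau)$. For H in $[F,G]$, the point $z=H^{-1}(\tau)$ lies between these two quantiles. So $G(z)>F(z)$, and Property 5(b) gives $F\succeq G$.

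Otherwise, by Property 10, $\mu$ has a nondecreasing density $\rho$. Since $\int e\rho=1$, the integral $\int(1-t)\rho(t)\,dt$ is finite. Rescale $\mu$ and $\ell$ so that it equals 1. Then $w(t)=\int_0^t\rho$ is a rank utility, and Fubini's theorem gives, for tame H and G,

$$\ell_H(G-H)=1-\int w(H(x))\,dG(x). \tag{10}$$

Let $G=\mathrm{id}+d$ be tame, and let $H=\mathrm{id}+\lambda d$ with $0<\lambda\le1$. By (10) and the convexity of $w$,

$$\lambda\,\ell_H(d)=-\ell_H(\mathrm{id}-H)=\int_0^1\big[w(x+\lambda d(x))-w(x)\big]dx\ \ge\ \lambda\,\ell(d).$$

So $\ell(d)>0$ implies $\mathrm{id}\succeq G$ by Property 5(b). By Property 2(a) and (10), the assertion holds for all tame pairs.

*Arbitrary laws.* Suppose the stated condition holds but $G\succ F$. By Property 2(b) there is $\eta>0$ such that $G'\succ F'$ whenever $G'\le G+\eta$ and $F'\ge F-\eta$. It suffices to find tame laws $F',G'$ that obey these bounds and still satisfy the condition.

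The function $(F-\eta)^+$ is nondecreasing and right-continuous. It vanishes near 0 and is bounded away from 1. So there are piecewise linear tame laws $F'$ above it, whose values at any given finite set of points of X are as close to its values as we wish.

In the quantile case, choose $x'>x$ with $F(x')<\tau$, and such an $F'$ with $F'(x')<\tau$. Let $G'$ be a tame law that stays below $\eta$ on $[0,x]$, exceeds $\tau$ at $x'$, and stays below $G(x)$ until G has reached $1-\eta$. This pair suffices.

In the rank case, let $G_1$ give equal weights to the points $y_j=G^{-1}(j/n)$, $0<j<n$. By monotonicity,

$$G_1\le G+\frac1{n-1},\qquad \int w(F)\,dG_1\le\frac n{n-1}\int w(F)\,dG .$$

Fix $n$ so large that $1/(n-1)<\eta$ and the last bound is below 1. Since $w$ is continuous on $[0,1)$, we can choose $F'$ with $\int w(F')\,dG_1<1$. Spread each atom $y_j$ uniformly over $[y_j,y_j+\delta]$ to obtain $G_2\le G_1$, and put $G'=(1-\delta)G_2+\delta F'$. For small $\delta$ this law is tame, $G'\le G+\eta$, and

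$$\int w(F')\,dG'=(1-\delta)\int w(F')\,dG_2+\delta<1 .$$

*Strictness.* Let regular F and G satisfy the condition, and suppose $G\succeq F$. Then $G'=G-\varepsilon G(1-G)$ beats F by Property 2(c). But $G'$ is uniformly close to G and $dG'\le(1+\varepsilon)\,dG$. So $(F,G')$ still satisfies the condition for small $\varepsilon$, a contradiction.

*Best elements.* In the quantile case, strictness and Property 2(b) show that regular laws are ranked exactly by their τ-quantiles. In the rank case, a best H satisfies $\int w(H)\,dG\le1=\int w(H)\,dH$ for every member G, by Property 5(a) and (10). Conversely, this inequality gives $H\succeq G+\varepsilon e$ for small $\varepsilon$, and hence $H\succeq G$.

*Uniqueness.* Suppose one of the two descriptions holds, and let $\tilde\mu$ be the unit mass at its $\tau$, or the measure $dw$. If $\int d\,d\tilde\mu>0$, then $\mathrm{id}\succeq\mathrm{id}+\varepsilon d$ for small $\varepsilon$. So $\ell(d)\ge0$ by Property 4. Two nonzero linear forms related in this way are positively proportional. Hence $\mu$ determines the type and its parameter.

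*Realization.* The quantile rules realize every $\tau$. For the rank rule of $w$, the convex function $V_t$ has subgradient $\rho(t)$ at $t$. So for tame G, (2) and $v(\mathrm{id},\mathrm{id})=0$ give

$$v(\mathrm{id},G)=2\int_0^1\big[V_t(G(t))-V_t(t)\big]dt\ \ge\ 2\int(G-\mathrm{id})\,dw .$$

The uniqueness argument then shows that the parameter of this rule is $w$. □

A rule of rank type thus behaves as if it had a utility function, but one generated by the chosen act itself. This resembles the personal equilibrium of Kőszegi and Rabin (2006). A dichotomy of similar shape, between convex distortions and quantile-based functionals, was found by Wang and Wu (2022) for quasi-convex Choquet integrals, which are numerical and transitive.

Every rule of rank type has cycles. Indeed, Case 1 of Property 10 with $d=0$ provides a circulating pair. By (7), (10) and Theorem 1, closely spaced points on a small circle, taken in a suitable orientation, each beat the next. The paradox of Steinhaus and Trybuła (1959) therefore occurs for every admissible rule outside the quantile type.

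## 6 LINK WITH THE LIFTING RULE

For $x<y<z$, let $zAx$ be the gamble that gives $z$ on the event A and $x$ elsewhere.

**Definitions.**

- A rule *turns down* this gamble if the constant act $y$ satisfies $y\succ zAx$.
- The gamble is *unfavourable* if $A<_U\bar A$.
- A rule *respects dominance* if $F\succ G$ for all regular laws with $F\le G$ and $F\ne G$.

The last condition is strict stochastic dominance, required only of independent regular acts. The lifting rule satisfies it. No rule of quantile type does, since it is indifferent between any two regular laws with the same τ-quantile.

With $p=P(A)$, Theorem 1 gives

$$zAx\succeq y\quad\text{if } 1-p<\tau\ \text{(quantile type)},\quad\text{or if } w(1-p)<1\ \text{(rank type)}. \tag{11}$$

By Jensen's inequality, $w(1/2)\le1$, with equality only for $w(t)=2t$.

**Theorem 2.** If an admissible rule turns down some gamble $zAx$ with $A\ge_U\bar A$, then it is of quantile type with $\tau<1/2$. In particular, it does not respect dominance.

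**Proof.** By Property 2(b), we may increase $p$ slightly if necessary, so that $p>1/2$. For a rank utility, convexity gives $w(1-p)\le2(1-p)\,w(1/2)<1$. So (11) excludes the rank type, and it forces $\tau\le1-p$. □

**Example.** Axiom R is essential here. Replace the kernel in (1) by $2-s-t$, which stresses the low ranks. This kernel is symmetric, bounded, and positive inside the square. So the resulting rule satisfies O, M, C and D, and respects dominance. It turns down even gambles, with $v=1/4$. By Theorem 2, there is a finite menu in which every mixture is beaten by some member.

**Theorem 3.** Suppose an admissible rule respects dominance and turns down all unfavourable gambles. Then it is of rank type with $w(t)=2t$, and for all independent regular acts,

$$f\succeq g\iff[f\ge g]\ \ge_U\ [g\ge f].$$

The implication from right to left holds for all independent acts such that $[f=g]$ is null.

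**Proof.** The rule respects dominance, so it is of rank type. If $w$ were not linear, we would have $w(1-p)<1$ for some $p<1/2$, contrary to the hypothesis by (11). So $w(t)=2t$, and $\int w(F)\,dG=2P(f\le g)$.

By Theorem 1, $P(f\le g)<1/2$ implies $f\succeq g$, strictly for regular acts. If $P(f\le g)=1/2$, choose $z$ with $P(z\le g)<1/2$. Mix $f$ with a small chance of $z$, and let this chance tend to 0. Property 2(b) gives $f\succeq g$. Both assertions follow. □

An admissible rule may consult the likelihood of any event in S. A stricter reading of "symbolic" allows it to consult only the events that the two acts describe.

**Definition.** A rule is *symbolic* if it gives the same verdict on two pairs $(f,g)$ and $(f',g')$ of finite-valued acts whenever, for all $T,T'\subseteq X^2$,

$$[(f,g)\in T]\ge_U[(f,g)\in T']\iff[(f',g')\in T]\ge_U[(f',g')\in T'] .$$

The lifting rule and the median rule ($\tau=1/2$) are symbolic.

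**Theorem 4.** On independent regular acts, every admissible symbolic rule coincides with the median rule or with the lifting rule.

**Proof.** By Property 2(c), some regular law beats another. By Property 2(b), both may be truncated to a compact subinterval of X. Axioms M and O then show that better constant acts beat worse ones. By C, we have $y\succ zAx$ for $p$ near 0, and $zAx\succ y$ for $p$ near 1.

A symbolic rule gives one verdict for all $p\in(0,1/2)$ and one for all $p\in(1/2,1)$. So $y\succ zAx$ whenever $p<1/2$. By (11), this excludes $\tau>1/2$ and every nonlinear $w$. Likewise $zAx\succ y$ whenever $p>1/2$. This excludes $\tau<1/2$, because Theorem 1 gives $y\succeq zAx$ when $\tau<1-p$.

Only $\tau=1/2$ and $w(t)=2t$ remain. The proofs of Theorems 1 and 3 identify these cases with the two rules. □

## 7 CONCLUSION

Among admissible rules, the lack of caution observed by Dubois, Fargier and Prade is not specific to the lifting rule. It persists without that rule, without transitivity and without the sure thing principle. A decision maker who wishes to turn down even gambles must let one quantile govern her choices. If she insists on dominance instead, the most she can do is turn down the unfavourable gambles, and on independent regular acts she then obeys (L).

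**Example.** In their version of Savage's omelette problem, the consequences are ranked as follows, higher being better.

| Act | Fresh egg | Rotten egg |
|---|---|---|
| Break it into the omelette | 6 | 1 |
| Break it into a cup first | 5 | 3 |
| Throw it away | 2 | 4 |

Let $p$ be the probability that the egg is fresh. The lifting rule never makes the cup the unique choice. The rank rule with $w(t)=2t$ does so when $1-1/\sqrt2<p<1/2$. Indeed, between independent copies, the first act beats each of the others with probability $p$, and the third beats the second with probability $(1-p)^2$.

For $p>1/2$, every rank utility has $w(1-p)<1$. By Theorem 1, no admissible rule that respects dominance and depends only on the separate laws can then strictly prefer the cup to the first act. A quantile rule with $\tau<1/2$ chooses the cup throughout $\tau<p<1-\tau$, at the price of ignoring dominance.

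The proofs use both the continuum of consequences and the richness of the probability. They do not classify rules designed for one fixed finite problem, nor the verdicts of a rule on correlated acts. A natural next question is whether Axiom R constrains correlated acts as strongly, and what it implies for the possibility orderings from which the lifting approach started.
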